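# EQUILIBRIUM REGRET OF PER-ARM LINUCB UNDER UNRESTRICTED MISREPORTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that learns from features supplied by providers can seldom verify them, yet guarantees for the per-arm algorithm PALinUCB assume that misreports are smaller than the reward gaps. We ask what happens when arms may report any vector in the unit ball. We show that in dimension $d$ an arm can permanently inflate its own index by any factor below $2d/(d+1)$, and by no factor above it. A truthful optimal arm can therefore be shut out by a worse one. However, the optimal arm can inflate by the same factor, and this restores learning. When one arm is uniformly optimal with relative gap $\delta$, every Nash equilibrium has regret at most $(\log T)^{\max\{1,\,1/((d+1)\delta)\}}$, up to powers of $\log\log T$. When the runner-up keeps this relative gap and profits from selection, every equilibrium attains this rate. In particular, giving the arms more coordinates in which to lie lowers the exponent.

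## 1 INTRODUCTION

Providers on a recommendation platform describe their own products, and they gain from descriptions that attract recommendations. The platform sees the descriptions and the realized rewards, but never the true features. This interaction is a strategic linear contextual bandit, with the platform as the learner and the providers as the arms.

Anonymous (2026) proposed to pay the selected arm its reward minus a fee and to run PALinUCB, which fits a separate ridge regression to each arm. That work proves polylogarithmic equilibrium regret when one arm is uniformly optimal and the other arms are *admissible*. Admissibility requires some linear function of an arm's reports to track its mean reward within less than its optimality gap. The algorithm does not enforce this condition, and it is most demanding for the closest competitors.

We remove the condition and ask two questions. How far can an arm push up a regression trained only on its own rewards? What is the regret when all arms compete in doing so?

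One might expect the regression to correct any persistent lie, as it does when features are multiplied by a constant. It does not correct features that keep growing, because the estimate lags behind them. Growth in one coordinate soon meets the norm bound. With several coordinates, however, an arm can pass the growth from one to the next while the others recover. We determine the limit of such manipulation and derive the equilibrium regret from it.

### 1.1 Contributions

- **The exact inflation factor.** We prove that $p_d=2d/(d+1)$ separates sustainable from unsustainable inflation. An explicit strategy, RELAY, sustains every smaller factor. For each larger factor, we determine how many selections it can last, up to powers of $\log\log T$.
- **The exact exponent of equilibrium regret.** With unrestricted reports, we bound the regret at every Nash equilibrium for every relative gap $\delta>0$. The exponent of $\log T$ is $\max\{1,1/((d+1)\delta)\}$, and we prove a matching lower bound.
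- **A phase transition for truthful reporting.** A truthful optimal arm is safe if $\delta>(d-1)/(2d)$. Below this threshold, a competitor can cause linear regret.

### 1.2 Related Work

**Bandits With Strategic Arms** Feng et al. (2020) showed that standard bandit algorithms tolerate reward manipulation with a limited budget. For misreported features, Kleine Buening et al. (2024) proved that LinUCB with a shared estimator has linear equilibrium regret. Their elimination mechanism OptGTM has regret $\widetilde O(dK^2\sqrt{KT})$ under a restriction that excludes under-reporting. The guarantees of COBRA (Verma et al., 2025) also impose conditions on the reports. Both works allow the optimal arm to vary with the context, which we do not. Li & Zhong (2026) study best arm identification.

The closest work is Anonymous (2026). With the zero linear function, its admissibility condition allows all reports when $\sup_c\mu_i(c)$ is below the smallest gap of arm $i$. This requires $\delta>1/2$, and the resulting bound is $O(\log^2T)$. We cover every $\delta>0$. We borrow that paper's argument for turning a good deviation of the optimal arm into a regret bound. The calibrated deviation used there no longer suffices.

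**Online Ridge Regression** Our upper bound starts from the one-step form of an identity of Azoury & Warmuth (2001) and Zhdanov & Vovk (2009), which Anonymous (2026) also uses. That identity limits persistent inflation to a factor of 2 in any dimension. Hassibi & Kailath (2001) give related energy bounds. We obtain the sharp factor by coupling the identity to the growth of the determinant.

**Manipulation by Rescaling** Vovk (2001) used rapidly growing inputs to make ridge regression predict badly. Garcelon et al. (2020) let an outside attacker dilate contexts to lower the estimates of non-target arms. RELAY also relies on rescaling, but it controls only its own reports and must keep its index high in every round within a fixed ball.

## 2 PROBLEM FORMULATION

Write $[K]=\{1,\dots,K\}$, $\|x\|_V=\sqrt{x^\top Vx}$, and
$$L=\log(2T),\qquad \ell=\log L .$$
Asymptotic statements take $T\to\infty$ with all other parameters fixed. The symbols $O^*,\Omega^*,\Theta^*$ hide constants and constant powers of $\ell$.

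### 2.1 Linear Contextual Bandits and PALinUCB

There are $K\ge2$ arms and an exogenous sequence of contexts $c_t\in\mathcal C$, random or deterministic. Arm $i$ has true feature $x_i^c\in\mathbb R^d$ and mean $\mu_i(c)=\langle\theta^*,x_i^c\rangle$, where $\|x_i^c\|_2,\|\theta^*\|_2\le1$.

In round $t$, each arm reports a vector $x_{t,i}$. The learner selects $i_t$ and observes $r_t=\mu_{i_t}(c_t)+\xi_t$. The noise is centered and 1-sub-Gaussian given everything that precedes it.

Let $n_t(i)$ count the selections of arm $i$ before round $t$, and let $N_i=n_{T+1}(i)$. PALinUCB computes
$$V_{t,i}=I+\sum_{s<t:\,i_s=i}x_{s,i}x_{s,i}^\top,\qquad \widehat\theta_{t,i}=V_{t,i}^{-1}\sum_{s<t:\,i_s=i}r_sx_{s,i}.$$
With any fixed tie-breaking rule, it selects an arm with the largest *index*
$$\mathrm{UCB}_{t,i}=\langle\widehat\theta_{t,i},x_{t,i}\rangle+\beta_{t,i}\|x_{t,i}\|_{V_{t,i}^{-1}},\qquad \beta_{t,i}=\sqrt{d\log(1+n_t(i)/d)+2L}+1 .$$
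Note that $\sqrt{2L}\le\beta_{t,i}\le\bar\beta:=\sqrt{(d+2)L}+1$.

### 2.2 Strategic Arms and Nash Equilibrium

An arm knows the instance. It observes its own true features and the past selections, selected reports and rewards. Its strategy $\sigma_i$ may be randomized, and **the only constraint is $\|x_{t,i}\|_2\le1$**.

For a fee $\eta\ge0$, the utility and deviation incentive of arm $i$ are
$$U_i(\boldsymbol\sigma)=\mathbb E_{\boldsymbol\sigma}\sum_{t=1}^T\mathbf 1\{i_t=i\}(r_t-\eta),\qquad \mathrm{Expl}_i(\boldsymbol\sigma)=\sup_{\sigma_i'}U_i(\sigma_i',\boldsymbol\sigma_{-i})-U_i(\boldsymbol\sigma).$$
A profile is a $\rho$-Nash equilibrium ($\rho$-NE) if $\mathrm{Expl}_i\le\rho$ for all $i$. An NE is a $0$-NE. Let $g_i=\inf_c\mu_i(c)-\eta$.

### 2.3 Strategic Regret

As in Anonymous (2026), arm 1 is optimal in every context, and
$$R_T(\boldsymbol\sigma)=\mathbb E_{\boldsymbol\sigma}\sum_{t=1}^T\big(\mu_1(c_t)-\mu_{i_t}(c_t)\big).$$
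The first assumption below is in force throughout.

**Assumption 1.** *All means are at least some $\mu_{\min}>0$, we have $g_1>0$, and the relative gap*
$$\delta:=\inf_{c\in\mathcal C}\min_{i\ne1}\Big(1-\frac{\mu_i(c)}{\mu_1(c)}\Big)$$
*is positive.*

**Assumption 2** (for lower bounds only)**.** *We have $g_2>0$ and $\mu_2(c_t)=(1-\delta)\mu_1(c_t)$ in every round.*

The equality in Assumption 2 holds for the second-best arm whenever the context scales all means by a common factor. It also holds, after relabeling, when a context attaining $\delta$ is repeated.

## 3 ARM'S STRATEGY: RELAY

Fix an arm and drop its subscript. The arm tracks its design matrix $V$ and the noiseless vector $B=\sum_sy_sx_s$. Here the sum runs over its selections, and $y_s$ is its mean reward at the time. For each coordinate $j$, put
$$G_j=V_{jj},\qquad P_j=B_j^2/G_j .$$
When its current mean is $y$, the arm reports $x=yz$, with $z$ given by Algorithm 1. The state changes only when the arm is selected. The aim is to keep the index at least $py$, for a chosen level $p\ge1$.

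---
**Algorithm 1** RELAY$(p)$

1. **Warm-up.** While $G_1<5/4$, use $z=(2p/\sqrt L)e_1$. Afterwards, stop if $p\ge2$. Otherwise set $j\leftarrow1$.
2. **Run.** While $P_j\ge100G_j$, use $z=(pG_j/B_j)e_j$.
3. **Test.** Choose $k\in\arg\min_{k\in[d]}G_k$. Stop if $P_j<10^{12}G_k$. Otherwise freeze $P=P_j$, $\alpha_j=\sqrt{G_j/P}$ and $\alpha_k=\sqrt{G_k/P}$.
4. **Handover, first stage.** Use $z=3\alpha_je_j+\alpha_ke_k$ until the sum of $y^2$ over this stage's selections is at least $10^{-4}P$.
5. **Handover, second stage.** While $V_{jk}>0$, use $z=6\alpha_je_j-\kappa\alpha_ke_k$, where $\kappa=\min\{1,V_{jk}/(6y^2\alpha_j\alpha_k)\}$.
6. Set $j\leftarrow k$ and return to step 2.

After stopping, report $0$.

---

During the warm-up, the exploration bonus holds the index up. During a run, the reports grow along one coordinate. A handover gives a rested coordinate a positive coefficient and then makes $V$ diagonal again.

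A heuristic explains the critical level. Features growing like $n^{\alpha}$ make least squares overpredict a constant by the factor $(2\alpha+1)/(\alpha+1)$, while the design entry grows like $n^{2\alpha+1}$. Bounded features allow $\det V$ to grow like $n^d$. Spending this whole allowance on one coordinate at a time gives $2\alpha+1=d$, and hence the factor $2d/(d+1)$.

## 4 THEORETICAL RESULTS

We begin with the regret at equilibrium. Define
$$\gamma^*=\max\Big\{1,\frac1{(d+1)\delta}\Big\}.$$

**Theorem 3.** *(a) Every strategy profile satisfies*
$$R_T(\boldsymbol\sigma)\le O^*(L^{\gamma^*})+\mathrm{Expl}_1(\boldsymbol\sigma)/g_1 .$$
*Moreover, arm 1 has a strategy such that every profile containing it is an $O^*(L^{\gamma^*})$-NE with regret $O^*(L^{\gamma^*})$. If $\gamma^*>1$, each $O^*$ can be replaced by $O$.*

*(b) Under Assumption 2, arm 2 has a strategy that forces regret $\Omega^*(L^{\gamma^*})$ against all opponents, and every profile satisfies*
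$$R_T(\boldsymbol\sigma)\ge\Omega^*(L^{\gamma^*})-\mathrm{Expl}_2(\boldsymbol\sigma).$$
*Consequently, every NE has regret $\Theta^*\big((\log T)^{\gamma^*}\big)$.*

The proof is in Appendix D. The same proof works when arms maximize their numbers of selections, so the fee is not the source of this robustness. Both inequalities hold whether or not an exact NE exists. Appendix D also shows that exact equilibria exist, and have this rate, in a finite version of the game.

The strategy in part (a) misreports. The next result shows that truthful reporting cannot replace it.

**Theorem 4.** *Suppose that arm 1 reports truthfully.*

*(a) If $\delta>\frac{d-1}{2d}$, then $R_T=O^*\big(L^{\max\{1,\,1/(2d\delta-d+1)\}}\big)$ whatever the other arms report. Under Assumption 2, arm 2 can force this rate up to powers of $\ell$.*

*(b) If $\delta<\frac{d-1}{2d}$ and Assumption 2 holds, arm 2 can force $\mathbb EN_1=O^*(L^2)$, and hence $R_T=\Omega(T)$. If also $K=2$, no $o(T)$-NE has a truthful optimal arm.*

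Both theorems rest on two matching statements about a single arm. Put
$$p_d=\frac{2d}{d+1},\qquad\lambda(p)=\frac2p-1,\qquad \gamma_d(p)=\max\Big\{1,\frac1{(d+1)(1-p_d/p)}\Big\}\quad(p>p_d).$$
For $p_d<p<2$ we have $0<d\lambda(p)<1$ and $\gamma_d(p)=1/(1-d\lambda(p))$. Also, $\gamma^*=\gamma_d(p_d/(1-\delta))$.

**Theorem 5.** *Fix a strategy profile and an arm $i$. With probability at least $1-1/(2T)$, the following holds for all $p\in(p_d,2)$ and all $n$. If the index of arm $i$ is at least $p\mu_i(c_t)$ at each of its first $n$ selections, then*
$$n\le M(p):=\Big(\frac{256\bar\beta^2}{\mu_{\min}^2\lambda(p)^3}\Big)^{\gamma_d(p)}.$$

For the converse, set $p^-=1$ if $d=1$, and $p^-=2/(1+1/d+100/\ell)$ if $d\ge2$. Thus $p^-=p_d-O(1/\ell)$.

**Theorem 6.** *Let $T$ exceed an absolute constant, and let arm $i$ play RELAY$(p)$ with $1\le p\le\sqrt L/4$. Whatever the other arms do:*

*(a) Its reports lie in the unit ball. With probability at least $1-1/T$, its index is at least $p\mu_i(c_t)$ in every round before it stops.*

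*(b) If $p=p^-$, it never stops.*

*(c) If $p_d<p<2$ and $\gamma=\gamma_d(p)$, it does not stop before $L^\gamma\ell^{-200d^2\gamma^2}$ selections. If $p\ge2$, it does not stop before $L/(16p^2)$ selections.*

The proofs also give a statement about regression alone.

**Corollary 7.** *Over all infinite sequences $(x_n)$ in the unit ball of $\mathbb R^d$, the online ridge prediction of the constant label 1 satisfies*
$$\sup_{(x_n)}\ \liminf_{n\to\infty}\ x_n^\top\Big(I+\sum_{s<n}x_sx_s^\top\Big)^{-1}\sum_{s<n}x_s=\frac{2d}{d+1}.$$

**Remark 8.** These results characterize PALinUCB and do not claim that it is the best learner. With bounded rewards and a uniformly optimal arm, a learner that discards all reports already has logarithmic regret (Zimmert & Seldin, 2021). Theorem 5 holds for every $T$. The constants in RELAY are very loose, so the results that use it are asymptotic.

In summary, arm 1 can hold its index near $p_d\mu_1$. A rival must then inflate by about $p_d/(1-\delta)$, which it can afford for about $(\log T)^{\gamma^*}$ selections.

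## 5 NUMERICAL ILLUSTRATION

We evaluate our formulas on the instance simulated by Anonymous (2026), rescaled into the unit ball. We run no new simulations.

That instance has $d=2$, and its means are $(2,1.8,1.7,1.6,1.4,1.2,1)$ times a common context factor. Thus $\delta=0.1$, and both assumptions hold for a small fee. The rewards depend only on the first coordinate, so we can change $d$ by deleting or padding coordinates.

| $d$ | Inflation factor $p_d$ | Worst regret with arm 1 truthful | Regret at any NE |
|---|---|---|---|
| 1 | $1$ | $\Theta^*(\log^5T)$ | $\Theta^*(\log^5T)$ |
| 2 | $4/3$ | $\Theta(T)$ | $\Theta^*(\log^{10/3}T)$ |
| 4 | $8/5$ | $\Theta(T)$ | $\Theta^*(\log^2T)$ |
| 9 | $9/5$ | $\Theta(T)$ | $\Theta^*(\log T)$ |

Unused coordinates expose a truthful optimal arm to linear regret, while they lower the exponent at equilibrium.

## 6 CONCLUSION

Per-arm ridge regression limits persistent exaggeration to the factor $2d/(d+1)$. Because every arm faces the same factor, competition preserves the lead of a uniformly optimal arm, and no admissibility condition is needed. Our exponent is exact for a constant relative gap, and hence in the worst case for given $d$ and $\delta$. We have not determined it for individual context distributions with a fluctuating relative gap, or when the optimal arm changes with the context.

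## APPENDIX OVERVIEW

Appendix A reduces the index to a noiseless quantity. Appendix B proves Theorem 5. Appendix C proves Theorem 6 and Corollary 7. Appendices D and E prove Theorems 3 and 4.

## A NOTATIONS AND TECHNICAL LEMMAS

For one arm with state $(V,B)$ and current report $x$, write
$$v=x^\top V^{-1}B,\qquad a=\|x\|_{V^{-1}}\le1 .$$
A selection multiplies $\det V$ by $1+a^2$. After $n$ selections, the trace bound and the inequality $\log(1+a^2)\ge a^2/2$ give
$$\det V\le(1+n/d)^d,\qquad\sum_{s\le n}a_s^2\le2d\log(1+n/d).\tag{1}$$

**Lemma 9.** *For each arm $i$ there is an event $\mathcal E_i$ of probability at least $1-1/(2T)$ on which, in every round,*
$$v+a\le\mathrm{UCB}_{t,i}\le v+(2\bar\beta-1)a .$$
*If the arm is truthful, then on $\mathcal E_i$ we have $\mu_i(c_t)\le\mathrm{UCB}_{t,i}\le\mu_i(c_t)+2\bar\beta a$.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $X_s$, conditionally 1-sub-Gaussian $\xi_s$ and $V_t=I+\sum_{s<t}X_sX_s^\top$, it states that with probability at least $1-\nu$,
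$$\Big\|\sum_{s<t}X_s\xi_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\nu)\quad\text{for all }t.$$
Take $X_s=\mathbf 1\{i_s=i\}x_{s,i}$ and $\nu=1/(2T)$. By (1) and Cauchy–Schwarz, $|\langle\widehat\theta_{t,i},x\rangle-v|\le(\beta_{t,i}-1)a$. This proves the first claim.

A truthful arm has $B=(V-I)\theta^*$, so $|v-\mu_i(c_t)|=|x^\top V^{-1}\theta^*|\le a$. This proves the second. □

## B PULL-COUNT BOUND FOR ARBITRARY REPORTS

The next lemma is deterministic. Its subscript $s$ counts one arm's selections.

**Lemma 10.** *Let $p\in(p_d,2)$, $\lambda=\lambda(p)$ and $b\ge1$. Suppose that $\|x_s\|_2\le1$, $y_s\in[\mu_{\min},1]$ and $v_s+ba_s\ge py_s$ for $s=1,\dots,n$. Then*
$$n\le\Big(\frac{64b^2}{\mu_{\min}^2\lambda^3}\Big)^{1/(1-d\lambda)}.$$

*Proof.* Let $F_s=B_s^\top V_s^{-1}B_s$, so that $|v_s|\le a_s\sqrt{F_s}$.

**Bounding $F_s$ by the determinant.** The Sherman–Morrison formula gives
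$$F_{s+1}-F_s=2y_sv_s+y_s^2a_s^2-\frac{(v_s+y_sa_s^2)^2}{1+a_s^2}=\frac{2y_sv_s-v_s^2+y_s^2a_s^2}{1+a_s^2}.$$
If $v_s\ge0$, the hypothesis and $p\ge1$ imply $2y_sv_s-v_s^2\le\lambda v_s^2+2ba_sv_s$. If $v_s<0$, then $2y_sv_s-v_s^2<0$. In both cases,
$$F_{s+1}-F_s\le\frac{a_s^2}{1+a_s^2}\big(\lambda F_s+2b\sqrt{F_s}+1\big).$$

Put $Z_s=\sqrt{F_s+1}+3b/\lambda$. The last bracket is at most $\lambda Z_s\sqrt{F_s+1}$. By concavity of the square root,
$$Z_{s+1}\le Z_s\Big(1+\frac\lambda2\cdot\frac{a_s^2}{1+a_s^2}\Big)\le Z_s(1+a_s^2)^{\lambda/2},$$
where we used $1+u\le e^u$ and $u/(1+u)\le\log(1+u)$. Let $J_s=(\det V_s)^\lambda$. Since $Z_1\le4b/\lambda$, we obtain
$$Z_s^2\le16b^2\lambda^{-2}J_s.\tag{2}$$

**Growth of $J_s$.** The hypothesis also gives $\mu_{\min}\le a_s(\sqrt{F_s}+b)\le a_sZ_s$. Together with (2), this yields
$$J_{s+1}-J_s\ge\lambda J_s\log(1+a_s^2)\ge\frac{\lambda J_sa_s^2}2\ge\frac{\mu_{\min}^2\lambda^3}{32b^2}.$$
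Summing and applying (1), for $n\ge1$ we get
$$\frac{n\mu_{\min}^2\lambda^3}{32b^2}\le(1+n/d)^{d\lambda}\le2n^{d\lambda}.$$
Since $d\lambda<1$, rearranging proves the lemma. □

*Proof of Theorem 5.* On $\mathcal E_i$, Lemma 10 applies with $b=2\bar\beta$. □

**Corollary 11.** *Fix $p>p_d$, and let $p_T\ge p-O(1/\ell)$. On $\mathcal E_i$, if the index of arm $i$ is at least $p_T\mu_i(c_t)$ at each of its first $n$ selections, then $n=O^*(L^{\gamma_d(p)})$. If $p<2$, then $n=O(L^{\gamma_d(p)})$.*

*Proof.* Recall that $\bar\beta^2=O(L)$ and $L^{1/\ell}=e$.

If $p<2$, apply Theorem 5 at level $\min\{p_T,p\}$. There $\lambda$ is bounded away from zero, and the exponent is at most $\gamma_d(p)+O(1/\ell)$.

If $p\ge2$, use the level $\min\{p_T,2/(1+1/\ell)\}$. There $1/\ell\le\lambda\le O(1/\ell)$, so $n=O(L\ell^3)$. □

## C PROOF OF THEOREM 6

We assume $\ell\ge200$. A selection with report $yz$ adds $wzz^\top$ to $V$ and $wz$ to $B$, where $w=y^2\le1$. Moreover, $v=y\,z^\top V^{-1}B$.

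### C.1 Feasibility and the index guarantee

**Warm-up.** Let $\zeta=2p/\sqrt L\le1/2$. Let $X_s$ be the first coordinate of the arm's report if it is selected in round $s$, and zero otherwise.

The process $\exp(-\nu\sum X_s\xi_s-\nu^2\sum X_s^2/2)$ is a nonnegative supermartingale. By the maximal inequality, it stays below $e^L$ with probability at least $1-1/(2T)$. Take $\nu=\sqrt{8L}$. Throughout the warm-up $\sum X_s^2<1/4$, so on this event $\sum X_s\xi_s\ge-\sqrt{L/2}$. Since $B_1\ge0$ and $1\le G_1<5/4$, the index is at least
$$y\zeta\Big(\frac{\sqrt{2L}}{\sqrt{G_1}}-\frac{\sqrt{L/2}}{G_1}\Big)\ge y\zeta\sqrt{\frac L{2G_1}}\ge py .$$

Each selection adds at most $\zeta^2$ to $G_1$. The warm-up therefore takes at least $1/(4\zeta^2)=L/(16p^2)$ selections. This proves the theorem for $p\ge2$.

From now on let $p<2$ and $\lambda=\lambda(p)\in(0,1]$. At the end of the warm-up, $G_1\le2$ and $B_1=(G_1-1)/\zeta\ge\sqrt L/16$. Hence
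$$\log(P_1/G_1)\ge\log(L/1024)\ge\ell-7.\tag{3}$$

We show by induction that each run starts with the following invariant, which (3) gives for the first run:
$$V\text{ is diagonal},\qquad B\ge0,\qquad P_j\ge100G_j,\qquad P_k\le200G_k\ \ (k\ne j).\tag{4}$$

**Run.** Here $z^\top V^{-1}B=p$ and $\|z\|_2^2=p^2G_j/P_j\le0.04$.

Let $u=wp^2/P_j\le0.04$. A selection multiplies $G_j$ by $1+u$. It multiplies $B_j$ by $1+u/p$, which is at least $(1+u)^{1/p}$. Writing $\Delta$ for the change over a run, we obtain
$$\Delta\log P_j\ge\lambda\,\Delta\log G_j\ge0.\tag{5}$$
One selection divides $P_j/G_j=(B_j/G_j)^2$ by at most $(1+u)^2<2$. A run therefore ends with
$$50G_j\le P_j<100G_j.\tag{6}$$

**Handover.** Suppose the test passes. By (6), $k\ne j$. In both stages, $\|z\|_2^2\le36/50+10^{-12}<1$.

Only the $\{j,k\}$ block of the state changes. On this block, let $\Gamma=\mathrm{diag}(\alpha_j,\alpha_k)$ and define normalized quantities by
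$$z=\Gamma\tilde z,\qquad V=P\,\Gamma\tilde V\Gamma,\qquad B=P\,\Gamma\tilde B .$$
Then $z^\top V^{-1}B=\tilde z^\top\tilde V^{-1}\tilde B$. A selection adds $(w/P)\tilde z\tilde z^\top$ to $\tilde V$ and $(w/P)\tilde z$ to $\tilde B$. We call $w/P$ its weight.

Initially $\tilde V=I$ and $\tilde B=\tilde B^0=(1,b_0)$, where $b_0=\sqrt{P_k/P}$. By (4) and the test, $b_0\in[0,1]$.

Let $\epsilon=10^{-4}$. The first stage uses $\tilde z=(3,1)$ with total weight $W\in[\epsilon,\epsilon+1/P]$, and it leaves $\tilde V_{12}=3W$. The second stage uses $\tilde z=(6,-\kappa)$, with $\kappa=1$ except possibly at its last selection. It ends exactly when $\sum\kappa w/P=W/2$.

Since $P\ge10^{12}$, the two stages have total weight at most $2\epsilon$. Also $\|\tilde z\|_2^2\le37$. Throughout the handover, therefore,
$$I\preceq\tilde V\preceq(1+74\epsilon)I,\qquad\|\tilde B-\tilde B^0\|_2\le14\epsilon ,$$
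and consequently
$$\|\tilde V^{-1}\tilde B-\tilde B^0\|_2\le14\epsilon+74\sqrt2\,\epsilon\le120\epsilon .$$
In both stages $\tilde z^\top\tilde B^0\ge3$. Hence $z^\top V^{-1}B\ge3-840\epsilon>p$.

At the end, $V$ is diagonal again, $\tilde B_2=b_0+W/2\ge\epsilon/2$, and $1\le\tilde B_1\le1+12\epsilon$. Using primes for the new values,
$$G_j'\le2G_j,\qquad G_k'\le2G_k,\qquad P_k'=P\tilde B_2^2/\tilde V_{22}\ge10^{-9}P.\tag{7}$$
The test now gives $P_k'\ge500G_k'$. By (6), $P_j'/G_j'\le100(1+12\epsilon)^2\le200$. This restores (4), with $k$ as the active coordinate.

We have shown that $v\ge py$ in every round after the warm-up and before stopping. Lemma 9 and a union bound prove part (a).

### C.2 How long RELAY lasts

This part is deterministic and holds for arbitrarily many selections. Number the runs $m=0,1,\dots$. At the end of run $m$, with active coordinate $j$, let
$$\pi_m=\log P_j,\qquad\Phi_m=\log\det V,\qquad S_m=\pi_m-\Phi_m/d .$$
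The smallest diagonal entry satisfies $\log G_k\le\Phi_m/d$. Since $\log10^{12}<28$, **RELAY can stop after run $m$ only if $S_m<28$.**

Suppose run $m+1$ is completed, and let $\chi$ be the increase of $\log G_k$ during it. By (7), that run starts with $\log(P_k/G_k)\ge S_m-22$. By (6), it ends with $\log(P_k/G_k)<5$. Since $P_k$ does not decrease during the run, $\chi\ge S_m-27$. Combining this with (5) and (7) gives
$$\chi\ge S_m-27,\qquad\pi_{m+1}\ge\pi_m-21+\lambda\chi,\qquad\Phi_{m+1}\le\Phi_m+2+\chi.\tag{8}$$

**Part (b).** If $d=1$, then $p=1$. The ratio $B_1/G_1$ is then constant during the first run, which never ends.

If $d\ge2$, then $\lambda-1/d=100/\ell$. By (3) and (5), $S_0\ge\ell-7\ge\ell/2$. Whenever $S_m\ge\ell/2$, (8) gives
$$S_{m+1}\ge S_m-23+\frac{100}\ell(S_m-27)\ge S_m .$$
So $S_m\ge\ell/2>28$ for all $m$, and the test never fails.

**Part (c).** Now $d\lambda=1-1/\gamma$. By (3) and (5), $\pi_0-\lambda\Phi_0\ge\ell-7$. By (8), this quantity falls by at most 23 from one run to the next. Thus
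$$\pi_m-\lambda\Phi_m\ge\ell-23(m+1).$$
In terms of the deficit $D_m=\gamma\ell-\pi_m$, this reads
$$d\lambda S_m\ge D_m/\gamma-23(m+1).\tag{9}$$
From (8) and (9),
$$D_{m+1}\le D_m-\lambda S_m+48\le\Big(1-\frac1{d\gamma}\Big)D_m+71(m+1).$$
Since $D_0\le\gamma\ell$, iterating gives
$$D_m\le\gamma\ell\,e^{-m/(d\gamma)}+71d\gamma m.\tag{10}$$

Let $m^*=\lceil d\gamma\log\ell\rceil\le2d\gamma\log\ell$, and suppose that RELAY stops. There are two cases.

- It stops after a run $m<m^*$. Then $S_m<28$, and (9) gives $D_m\le51\gamma m^*$.
- It completes run $m^*$. Then (10) gives $D_{m^*}\le\gamma+71d\gamma m^*$.

In either case, some completed run has $D_m\le200d^2\gamma^2\log\ell$. After $n$ selections, Cauchy–Schwarz gives $B_j^2\le nG_j$, that is, $P_j\le n$. Hence the arm has been selected at least
$$e^{\pi_m}=L^\gamma e^{-D_m}\ge L^\gamma\ell^{-200d^2\gamma^2}$$
times. □

*Proof of Corollary 7.* Run RELAY$(p^-)$ with $y\equiv1$, selecting the arm in every round and treating $L$ as a free parameter. After the finite warm-up, $v_n\ge p^-$ forever. Letting $L\to\infty$ shows that the supremum is at least $p_d$.

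Conversely, suppose $\liminf v_n>p$ for some $p\in(p_d,2)$. Delete the finitely many zero vectors, which do not affect the state. For large enough $b$, we then have $v_n+ba_n\ge p$ for every $n$. This contradicts Lemma 10. □

## D PROOF OF THEOREM 3

The noise is conditionally centered, so $U_i=\mathbb E\sum_t\mathbf 1\{i_t=i\}(\mu_i(c_t)-\eta)$.

**Part (a).** Let arm 1 play $\sigma_1^\circ=\text{RELAY}(p^-)$ against arbitrary opponents. With probability $1-O(1/T)$, the events of Theorem 6(a) and Lemma 9 all hold. On these events, whenever an arm $i\ne1$ is selected,
$$\mathrm{UCB}_{t,i}\ge\mathrm{UCB}_{t,1}\ge p^-\mu_1(c_t)\ge\frac{p^-}{1-\delta}\,\mu_i(c_t).$$
Apply Corollary 11 with $p=p_d/(1-\delta)$. Uniformly over the opponents,
$$\mathbb E[T-N_1]\le A_T,\qquad A_T=O^*(L^{\gamma^*}).\tag{11}$$
If $\gamma^*>1$, then $p<2$ and $A_T=O(L^{\gamma^*})$.

By (11), any profile containing $\sigma_1^\circ$ has regret at most $A_T$. Arm 1 can gain at most $A_T$ by deviating. Every other arm has utility in $[-A_T,A_T]$ whatever it plays. The profile is therefore a $2A_T$-NE.

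For a general profile $\boldsymbol\sigma$, we follow the deviation argument of Anonymous (2026). The quantity $U^{\rm full}=\mathbb E\sum_t(\mu_1(c_t)-\eta)$ does not depend on the profile, because contexts are exogenous. Hence
$$g_1\,\mathbb E_{\boldsymbol\sigma}[T-N_1]\le U^{\rm full}-U_1(\boldsymbol\sigma)\le U^{\rm full}-U_1(\sigma_1^\circ,\boldsymbol\sigma_{-1})+\mathrm{Expl}_1(\boldsymbol\sigma)\le A_T+\mathrm{Expl}_1(\boldsymbol\sigma).\tag{12}$$
Since $R_T\le\mathbb E[T-N_1]$, part (a) follows.

**Part (b).** Let $p^+=p_d/(1-1/\ell)$ and $q=p^+/(1-\delta)$. Let arm 2 play RELAY$(q)$ against arbitrary opponents, and work on the corresponding events of probability $1-O(1/T)$.

Until arm 2 stops, any other arm $i$ that is selected has index at least
$$q\mu_2(c_t)=p^+\mu_1(c_t)\ge p^+\mu_i(c_t).$$
For large $T$ we have $p^+\in(p_d,2)$ and $\gamma_d(p^+)=\ell/(d+1)$, and $\lambda(p^+)\to1/d$. By Theorem 5, the other arms together receive at most
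$$KM(p^+)=e^{O(\ell^2)}=o(T)$$
selections before arm 2 stops. So either arm 2 never stops and $N_2=T-o(T)$, or it stops and Theorem 6(c) bounds $N_2$ from below. In the latter case:

- If $\gamma^*>1$, then $q<2$ for large $T$, and $\gamma^*-O(1/\ell)\le\gamma_d(q)\le\gamma^*$. Hence $N_2=\Omega^*(L^{\gamma^*})$.
- If $\gamma^*=1$, then $2\le q=O(1)$. Hence $N_2=\Omega(L)$.

Thus RELAY$(q)$ guarantees $\mathbb EN_2\ge A_T'$ for some $A_T'=\Omega^*(L^{\gamma^*})$, and so utility at least $g_2A_T'$.

Every profile satisfies $R_T\ge\delta\mu_{\min}\mathbb EN_2$, which proves the first claim. Since also $U_2\le\mathbb EN_2$,
$$R_T(\boldsymbol\sigma)\ge\delta\mu_{\min}U_2(\boldsymbol\sigma)\ge\delta\mu_{\min}\big(g_2A_T'-\mathrm{Expl}_2(\boldsymbol\sigma)\big).$$
As $\delta\mu_{\min}\le1$, this proves the second. □

For utilities equal to the number of selections, replace $\mu_i(c_t)-\eta$ and $g_i$ by 1 throughout.

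**Proposition 12.** *Suppose that contexts and noise take finitely many values. For each $T$, restrict reports to a sufficiently fine finite net of the unit ball. Then an NE exists, and Theorem 3 remains valid.*

*Proof.* The game is finite, so it has an equilibrium in mixed strategies (Nash, 1951). Theorem 5 holds for arbitrary reports and is unaffected.

An arm can simulate RELAY$(p)$ and submit the nearest point of the net. The simulated reports are predictable, so Theorem 6 applies to the index computed from them. For each of the finitely many reward sequences, the index is uniformly continuous in the arm's at most $T$ reports. On a fine enough net, the actual and simulated indices therefore differ by at most $\mu_{\min}/T$.

The guaranteed level thus falls by at most $1/T$. In part (a), Corollary 11 absorbs this loss. In part (b), use RELAY$(q+1/T)$. □

## E PROOF OF THEOREM 4

We work on the events of Lemma 9 and Theorem 6(a). Their failure changes expected counts by $O(1)$.

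Suppose the truthful arm 1 has index at least $(1+1/\ell)\mu_1(c_t)$ at each of its first $n$ selections. By Lemma 9, each of these selections has $a\ge\mu_{\min}/(2\bar\beta\ell)$. Then (1) gives
$$n=O(L^2\ell^2).\tag{13}$$

**Part (a).** The condition on $\delta$ says that $p:=1/(1-\delta)>p_d$. Moreover, $\gamma_d(p)=\max\{1,1/(2d\delta-d+1)\}$.

By Lemma 9, a selected arm $i\ne1$ has index at least $\mu_1(c_t)\ge p\mu_i(c_t)$. Corollary 11 gives the upper bound.

For the lower bound, let arm 2 play RELAY$((1+1/\ell)p)$. Before it stops, (13) bounds the selections of arm 1, and Corollary 11 bounds those of each arm $i\ge3$. These total $o(T)$. As in Appendix D, Theorem 6(c) then gives $\mathbb EN_2=\Omega^*(L^{\gamma_d(p)})$.

**Part (b).** Now $p_d(1-\delta)>1$, so $p^-(1-\delta)\ge1+1/\ell$ for large $T$. If arm 2 plays RELAY$(p^-)$, its index is at least $(1+1/\ell)\mu_1(c_t)$ in every round. By (13), $\mathbb EN_1=O^*(L^2)$, and hence
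$$R_T\ge\delta\mu_{\min}(T-\mathbb EN_1)=\Omega(T).$$

Finally, let $K=2$ and consider an $o(T)$-NE. By (12), $\mathbb EN_2=o(T)$, so $U_2=o(T)$. If arm 1 were truthful, arm 2 could obtain $g_2(T-o(T))$ by switching to RELAY$(p^-)$. This contradicts the equilibrium condition. □
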